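# Pruning towards Remembrance: The Metabolic Price of Spontaneous Recovery of Memory in a Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Relearning part of a forgotten set of associations can restore the rest, an effect called free-lunch learning (FLL). Stone and Jupp proved that a linear network shows FLL if its weights drift, but not if they all decay by the same factor. Since drift enlarges weights, they concluded that FLL has a metabolic price. Here we ask what that price is when the method of forgetting is left free.

We study a linear unit with $n$ synapses, trained from zero by the delta rule on independent Gaussian associations whose number grows in proportion to $n$. We find the limiting amount of FLL for every forgetting mechanism that consults only the weights and leaves comfortably more synapses than there are associations to relearn. If all synapses remain plastic, relearning $n_2$ associations removes at most a fraction $n_2/n$ of the error on the others. We find the exact trade-off between this fraction and the saving in squared weight, and show that all-or-none silencing is optimal. If weak synapses are permanently removed, the trade-off no longer applies. Even when every surviving weight has decayed to zero, relearning removes a fraction of the error that tends to one as the memory load tends to zero. The rate at which it does so is optimal among mechanisms that only weaken or remove synapses.

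## Author Summary

Earlier theory suggested that a neuron must choose between cheap forgetting, in which synapses fade, and recoverable forgetting, in which they fluctuate. We show that a model neuron can have both, if it discards its weakest synapses as they fade. The choice of survivors then records what was learned. For example, take a large unit storing one random association per ten synapses. Remove the weakest 80% of the synapses, set the others to zero, and reteach half of the associations. The error on the other half falls by 72%. Without the removal of synapses, no mechanism in the class we study gives more than 5%.

## Introduction

Hinton and Plaut observed that retraining a network on some old associations can improve its recall of others [1]. A similar effect was later reported in people [2]. Stone and Jupp proved that this free-lunch learning occurs in linear networks when forgetting adds isotropic noise to the weights [3], and that it is reversed when forgetting shrinks the weight vector towards the origin [4]. They ended [4] by noting that drift raises the expected size of the weights whereas falling lowers it, so that recovery must be set against metabolic cost.

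That conclusion rests on two examples. Synapses might also decay at unequal rates, fall silent, or disappear. We therefore ask: **over all ways of forgetting, how much recovery is compatible with a given metabolic saving?**

Several lines of work bear on the answer. Pruning was already proposed as an aid to FLL in [3], because FLL after drift is greatest when there are no spare synapses. The effect found here needs no drift, and depends on which synapses are removed. Deleting weak synapses is known to make efficient use of a synaptic budget in Hebbian memories [5], and connectivity has been proposed as a store for long-term memory [6]. In machine learning, pruning masks are known to carry information about the training data [7,8].

The closest mathematical work on pruning is by Chang et al. [9], who derived the error of pruned minimum-norm regression on new data. Their predictions for retraining match the use of fresh samples, and they report a discrepancy when the original samples are reused. In FLL, both the relearned and the tested associations helped to decide which synapses survive. This dependence is the source of the effect, and we calculate it exactly in the limit of large $n$.

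### Definition of Performance Error

We follow the protocol of [4]. A unit with weight vector $w\in\mathbb R^n$ responds to an input $x$ with $w\cdot x$. It learns two sets $A_1$ and $A_2$ of $n_1$ and $n_2$ associations. The inputs of $A_i$ are the rows of $X_i$, and its targets form the vector $d_i$.

As in the simulations of [4], all entries of $X_1,X_2,d_1,d_2$ are independent standard Gaussian variables. We assume throughout that $n_1+n_2\le n$ and that, as $n\to\infty$,

$$n_1/n\to\alpha_1>0,\qquad n_2/n\to\alpha_2>0.$$

We call $\alpha=\alpha_1+\alpha_2\le1$ the *load*.

Learning by the delta rule from zero gives $w_0$, the shortest vector that fits both sets. Forgetting changes $w_0$ to $w_1$, and relearning $A_2$ changes $w_1$ to $w_2$. The errors on $A_1$ and the *recovered fraction* are

$$E_{\rm pre}=\|X_1w_1-d_1\|^2,\qquad E_{\rm post}=\|X_1w_2-d_1\|^2,\qquad R=1-\frac{E_{\rm post}}{E_{\rm pre}}.$$

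FLL occurs when $R>0$.

### Definition of a Forgetting Mechanism

A *mechanism* is any measurable rule that takes $w_0$, together with randomness independent of the associations, and returns:

- a set $S$ of $k$ surviving synapses, where $k\ge(1+\varepsilon)n_2$ for some fixed $\varepsilon>0$;
- a vector $w_1\ne w_0$ in $\mathbb R^S$, the space of vectors that vanish outside $S$.

The rule may be nonlinear, may couple different synapses, and may vary with $n$. Relearning applies the delta rule to the survivors, so $w_2$ is the point of $\{w\in\mathbb R^S:X_2w=d_2\}$ nearest to $w_1$.

A synapse outside $S$ is *pruned*. A synapse in $S$ whose weight is zero is *silenced*, and can be used again in relearning. A mechanism is *weakening* if $w_{1j}=r_jw_{0j}$ with $0\le r_j\le1$ for every $j$. Following [4], we judge cost by the size of the weights after forgetting, and define the *saving*

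$$q=1-\|w_1\|^2/W,\qquad\text{where } W=\|w_0\|^2.$$

## Results

### Theoretical Results

Theorem 1 gives the errors for every mechanism, and the other three theorems follow from it. Proofs are in the Methods section. We write $o_P(1)$ for a quantity that tends to zero in probability as $n\to\infty$.

Let $w_S$ be $w_0$ with its entries outside $S$ set to zero. There is a unique decomposition

$$w_1=rw_S+\xi,\qquad \xi\in\mathbb R^S,\quad \xi\cdot w_S=0. \tag{1}$$

Thus $r$ measures uniform falling and $\xi$ is the scatter around it. Put

$$h=\frac{\|w_S\|^2}{W},\qquad g=\frac{n_2}{k-n_2},$$

and define the constants

$$\mu=\frac{\alpha(1-\alpha_2)}{\alpha_1}\ge 1,\qquad \nu=\mu^2+\mu(\mu-1)\frac{\alpha_2}{1-\alpha_2}.$$

### Theorem 1

*For any mechanism, define*

$$F_{\rm pre}=(1-rh)^2+r^2h(1-h)W+\|\xi\|^2, \tag{2}$$

$$F_{\rm post}=(\nu+g\mu)(1-ch)^2+(1+g)c^2h(1-h)W+\frac{\|\xi\|^2}{1+g}, \tag{3}$$

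*where*

$$c=\frac{rW+g\mu}{[1+g(1-h)]W+g\mu h}. \tag{4}$$

*Then $1/W\to(1-\alpha)/\alpha$ in probability, and*

$$E_{\rm pre}/n_1=(1+o_P(1))F_{\rm pre},\qquad E_{\rm post}/n_1=F_{\rm post}+o_P(1)F_{\rm pre}.$$

*In particular, $R=1-F_{\rm post}/F_{\rm pre}+o_P(1)$.*

A mechanism therefore matters only through the four numbers $k$, $h$, $r$ and $\|\xi\|$. We first consider mechanisms that prune nothing.

### Theorem 2

*Suppose that all $n$ synapses survive.*

*(a) We have*

$$R=\alpha_2\,\frac{\|\xi\|^2-(1-r)^2/(1-\alpha_2)}{\|\xi\|^2+(1-r)^2}+o_P(1). \tag{5}$$

*Up to $o_P(1)$, therefore, $R$ lies between $-\alpha_2/(1-\alpha_2)$, attained by uniform falling, and $\alpha_2$, attained by isotropic drift.*

*(b) If $\alpha<1$ and the saving tends in probability to $q_0\in(0,1)$, then $R\le R^*(q_0)+o_P(1)$, where*

$$R^*(q)=\alpha_2\,\frac{\alpha(1-q)-q(1-\alpha)/(1-\alpha_2)}{\alpha(1-q)+q(1-\alpha)}. \tag{6}$$

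*Silencing each synapse independently with probability $q_0$ attains this bound. A weakening mechanism with limiting saving $q_0$ attains it if and only if $\sum_jr_j(1-r_j)w_{0j}^2/W\to0$ in probability.*

*(c) Suppose that the falling factors $1-r_j$ are drawn independently from a fixed distribution on $[0,1]$, with positive mean and coefficient of variation $\rho$. The probability of FLL tends to one if*

$$\rho^2>\frac{1-\alpha}{\alpha(1-\alpha_2)},$$

*and to zero if the reverse strict inequality holds. If $\alpha=1$ and $\rho>0$, then $R\to\alpha_2$ in probability.*

Equation 6 gives the price of FLL without pruning. It is positive exactly when the saving is below

$$q^*=\frac{\alpha(1-\alpha_2)}{1-\alpha\alpha_2}. \tag{7}$$

Among weakening mechanisms with a given saving, the best are all-or-none, and uniform falling is the worst. The simulations in [4] used $\alpha=1$. At that load, part (c) shows that any fixed variability in decay gives a large network the same recovered fraction as drift.

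We now allow pruning. Let $Z$ be standard Gaussian, with density $\varphi$. For $0<\sigma<1$, define $\tau$ by $P(|Z|>\tau)=\sigma$, and put

$$H(\sigma)=E\big[Z^2\,1_{|Z|>\tau}\big]=\sigma+2\tau\varphi(\tau).$$

### Theorem 3

*Let $\alpha<1$, $\alpha_2<\sigma<1$ and $0\le r\le1$. Suppose that the $\lfloor\sigma n\rfloor$ weights of largest magnitude are multiplied by $r$ and the others are pruned. Then $E_{\rm pre}/n_1$ and $E_{\rm post}/n_1$ converge in probability to the values given by Equations 2–4 with*

$$\xi=0,\qquad h=H(\sigma),\qquad g=\frac{\alpha_2}{\sigma-\alpha_2},\qquad W=\frac{\alpha}{1-\alpha}.$$

*If we then let $\alpha\to0$ with $\sigma$ and $\beta=\alpha_2/\alpha\in(0,1)$ fixed, the limiting value of $R$ tends, for every such $r$, to*

$$1-\big[1+\beta\,(H(\sigma)/\sigma-1)\big]^{-2}>0. \tag{8}$$

The ceiling $\alpha_2$ of Theorem 2 vanishes at low load, but Equation 8 does not. The theorem includes $r=0$, for which $w_1=0$ and the saving is complete. In that case the set $S$ is the only remaining trace of $A_1$.

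### Theorem 4

*Fix $\beta,\eta\in(0,1)$, let $\alpha_2=\beta\alpha$, and put $L=\ln(1/\alpha)$. For every sufficiently small $\alpha>0$, the following hold.*

*(a) For each $r\in[0,1]$, the mechanism of Theorem 3 with $\sigma=\alpha_2L^2$ satisfies, with probability tending to one,*

$$q\ge1-\eta\qquad\text{and}\qquad 1-R\le\frac{1+\eta}{(2\beta L)^2}.$$

*(b) Every weakening mechanism, whichever synapses it prunes, satisfies, with probability tending to one,*

$$1-R\ge\frac{1-\eta}{(2\beta L)^2}.$$

At low load, nearly complete recovery is thus compatible with nearly complete saving. Pruning the weakest synapses is asymptotically the best weakening mechanism, including the constant.

### Numerical Values

Table 1 evaluates the limiting formulae for $n_1=n_2$. The entries are not simulation results.

**Table 1. Recovered fraction with and without pruning.**

| Load $\alpha$ | $R$, uniform falling | Largest $R$ without pruning | $q^*$ | $R$, pruning with $r=0$ |
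|---|---|---|---|---|
| 0.01 | −0.005 | 0.005 | 0.010 | 0.88 ($\sigma=0.05$) |
| 0.1 | −0.053 | 0.05 | 0.095 | 0.72 ($\sigma=0.2$) |
| 0.5 | −0.333 | 0.25 | 0.429 | 0.19 ($\sigma=0.5$) |

### The Geometry of Silencing and Pruning

The following informal account is not used in the proofs.

Without pruning, Equation 5 says that recovery increases with the angle between the forgetting vector $w_1-w_0$ and the direction of falling, $-w_0$. A saving $q$ confines $w_1$ to a sphere about the origin, with $w_0$ outside it. The widest angle is obtained along a tangent from $w_0$ to that sphere, where $w_1$ is perpendicular to $w_1-w_0$. Silencing always lands on such a point, because what is kept and what is lost occupy different coordinates.

Pruning acts differently. At low load, $w_{0j}$ is roughly proportional to the Hebbian sum $\sum_id_ix_{ij}$ over all associations. Selecting large values of $|w_{0j}|$ selects coordinates on which the terms $d_ix_{ij}$ tend to agree. On the survivors, two inputs are therefore positively correlated if their targets have the same sign, and negatively correlated otherwise. Relearning one association then moves the responses to the others towards their own targets.

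## Discussion

In this model, the price of FLL depends on whether forgetting can alter the wiring. If it cannot, there is a real trade-off, although it is milder than the comparison in [4] suggests: FLL is possible at every saving below $q^*$. If it can, a lightly loaded unit can lose all of its weight and still recover most of what it knew.

The formulae distinguish processes that look alike before relearning. Silencing and pruning the same synapses give identical responses, but at low load only pruning allows substantial recovery. The choice of synapses also matters. If $r=0$ and $S$ is chosen independently of $w_0$, then $w_2$ is independent of $A_1$, and FLL is negative as in [4].

There is a suggestive biological parallel. In canaries, song learning is accompanied by synaptic pruning that persists after singing stops and is associated with faster reacquisition [10]. Our model suggests testing whether such benefits extend to material that is not practised again.

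The results have limits. We assumed Gaussian associations and minimum-norm learning, whereas [4] allows general isotropic distributions. Mechanisms that consult the stored inputs, for example through replay, are not covered. The fraction $R$ measures recovery relative to the damage done, and does not rank mechanisms by final error. The saving refers to the period before relearning; afterwards, $\|w_2\|$ can exceed $\|w_0\|$. Finally, we identify the best pruning rule only in the low-load limit.

## Methods

We first express both errors as quadratic forms in the weights. We then describe the row space of $X_2$ conditionally on $w_0$, which reduces relearning to a minimisation in at most two dimensions.

### Standard Facts

We use three standard facts.

**(F1)** Let $G$ be an $\ell\times m$ standard Gaussian matrix with $m\ge \ell$, and let $b\in\mathbb R^\ell$ be an independent standard Gaussian vector. Then $b^T(GG^T)^{-1}b$ is distributed as a ratio $\chi^2_\ell/\chi^2_{m-\ell+1}$ of independent variables ([11], Theorem 3.2.12).

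**(F2)** The operator norm of $X_1$ has expectation at most $\sqrt{n_1}+\sqrt n$ [12].

**(F3)** If $\theta$ is uniform on the unit sphere of $\mathbb R^m$ and $B$ is symmetric, then $\theta^TB\theta$ has mean $\operatorname{tr}B/m$ and variance at most $2\|B\|_{\rm op}^2/m$.

Let $V$ be the row space of $X_2$. The projection of $w_0$ onto $V$ is $p=X_2^T(X_2X_2^T)^{-1}d_2$. Put $W_2=\|p\|^2$. Almost surely $0<W_2<W$, because $p$ does not fit $A_1$. By (F1), in probability,

$$\frac1W\to\frac{1-\alpha}{\alpha},\qquad W_2\to\frac{\alpha_2}{1-\alpha_2},\qquad \frac{W}{W-W_2}\to\mu. \tag{9}$$

We also use symmetry. Applying one orthogonal transformation to all inputs preserves the distribution of the associations, and applies the same transformation to $w_0$. Averaging conditional distributions over the orthogonal group therefore gives the following.

**(S1)** Given $w_0$, or given $(w_0,W_2)$, the distribution of the associations is invariant under orthogonal transformations that fix $w_0$.

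**(S2)** Given $(w_0,X_2,d_2)$, it is invariant under those that fix $w_0$ and every vector of $V$.

Both statements remain true if we also condition on the independent randomness of the mechanism, which we do from now on.

### Performance Errors

For $y\in\mathbb R^n$ and $\lambda>0$, define

$$a(y)=\frac{y\cdot w_0}{W},\qquad Q_\lambda(y)=\lambda\,a(y)^2+\|y-a(y)w_0\|^2.$$

The forms $Q_1,Q_\mu,Q_\nu$ are squared norms, and their ratios are bounded independently of $n$. If $t\in\mathbb R$ and $\zeta\in\mathbb R^S$ is orthogonal to $w_S$, then

$$Q_\lambda(tw_S+\zeta-w_0)=\lambda(1-th)^2+t^2h(1-h)W+\|\zeta\|^2. \tag{10}$$

This holds because $a(w_S)=h$, $\zeta\cdot w_0=0$ and $\|w_S-hw_0\|^2=h(1-h)W$.

**Lemma 1.** *Let $M$ be a subspace of dimension $m\ge n_1-1$, with orthogonal projection $\Pi$, and let $e\in\mathbb R^{n_1}$. Both may depend on the associations. Suppose that $\|X_1\Pi\|_F^2/(n_1m)\to1$ and $\|e\|^2/n_1\to\kappa>0$ in probability. Given the associations, let $\theta$ be a uniform unit vector in $M$. Then, uniformly in real $s$ and $t$,*

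$$\|se+tX_1\theta\|^2=(1+o_P(1))\,n_1(\kappa s^2+t^2).$$

*Proof.* By (F2) and (F3), $\|X_1\theta\|^2$ has conditional mean $(1+o_P(1))n_1$ and conditional variance $O_P(n)$. The conditional second moment of $e\cdot X_1\theta$ is at most $\|e\|^2\|X_1\|_{\rm op}^2/m=O_P(n)$. By Chebyshev's inequality, the Gram matrix of $e$ and $X_1\theta$, divided by $n_1$, tends in probability to $\operatorname{diag}(\kappa,1)$. ∎

*The error before relearning.* Write $v=w_1-w_0=a(v)w_0+u$. Then $E_{\rm pre}=\|a(v)d_1+X_1u\|^2$.

By (S1), we may replace $u$ by $\|u\|\theta$, with $\theta$ uniform in $M=w_0^\perp$, without changing the conditional distribution of $E_{\rm pre}$. The hypothesis of Lemma 1 holds because removing one direction lowers $\|X_1\|_F^2$ by at most $\|X_1\|_{\rm op}^2$. Taking $e=d_1$ and using Equation 10 gives

$$E_{\rm pre}/n_1=(1+o_P(1))Q_1(v),\qquad Q_1(v)=F_{\rm pre}. \tag{11}$$

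*The error after relearning.* The vector $y=w_2-w_0$ is determined by $(w_0,X_2,d_2)$ and is orthogonal to $V$. Let $M$ now be the orthogonal complement of $V+\mathbb Rw_0$. Then

$$y=b(w_0-p)+y',\qquad y'\in M,\qquad b=\frac{W}{W-W_2}\,a(y).$$

Hence $X_1y=be+X_1y'$, where $e=d_1-X_1p$.

Given $A_2$, the entries of $e$ are independent centred Gaussians of variance $1+W_2$. Also, $X_1$ restricted to $V^\perp$ is a standard Gaussian matrix, and $M$ omits just one direction of $V^\perp$. So (S2) and Lemma 1 give

$$E_{\rm post}/n_1=(1+o_P(1))\big[(1+W_2)b^2+\|y'\|^2\big].$$

Put $\mu_n=W/(W-W_2)$. Then

$$\|y'\|^2=\|y\|^2-b^2(W-W_2)=\|y-a(y)w_0\|^2-\mu_nW_2\,a(y)^2.$$

The bracket therefore equals $Q_\lambda(y)$ with $\lambda=\mu_n^2+\mu_n(\mu_n-1)W_2$. This $\lambda$ tends to $\nu$ by Equation 9, so

$$E_{\rm post}/n_1=(1+o_P(1))\,Q_\nu(w_2-w_0). \tag{12}$$

### The Relearned Inputs Given the Weights

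The constraint $X_2w=d_2$ says that $w-w_0\perp V$. Given $w_0$, therefore, $w_2$ depends on the associations only through $V$. We now construct a convenient copy of $V$.

Let $\hat w=w_0/\sqrt W$, and let $G$ be an $n_2\times n$ standard Gaussian matrix independent of everything else. Put

$$G_\perp=G(I-\hat w\hat w^T),\qquad T=(G\hat w)^T(G_\perp G_\perp^T)^{-1}G\hat w,$$

$$s=\sqrt{\frac{W_2}{(W-W_2)T}},\qquad D=I+(s-1)\hat w\hat w^T.$$

**Lemma 2.** *Given $(w_0,W_2)$, the row space of $GD$ has the same distribution as $V$. Moreover, $\|Dy\|^2=(1+o_P(1))Q_\mu(y)$ uniformly in $y$.*

*Proof.* Put $\omega=W_2/W$. Consider the $n_2$-dimensional subspaces onto which $\hat w$ has a projection of squared length $\omega$. Each has a basis

$$\sqrt\omega\,\hat w+\sqrt{1-\omega}\,e_1,\quad e_2,\ \dots,\ e_{n_2},$$

with $e_1,\dots,e_{n_2}$ orthonormal in $w_0^\perp$. The compact group of orthogonal transformations fixing $w_0$ thus acts transitively on these subspaces, so they carry exactly one invariant distribution. By (S1), this is the conditional distribution of $V$.

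We have $GD\hat w=sG\hat w$ and $GD(GD)^T=G_\perp G_\perp^T+s^2(G\hat w)(G\hat w)^T$. By the Sherman–Morrison formula, the projection of $\hat w$ onto the row space of $GD$ has squared length

$$\frac{s^2T}{1+s^2T}=\omega.$$

If an orthogonal matrix $O$ fixes $w_0$, then replacing $G$ by $GO$ preserves $s$ and replaces $GD$ by $GDO$. The row space of $GD$ therefore has the invariant distribution.

Finally, $\|Dy\|^2=Q_{s^2W}(y)$. By (F1), $T\to\alpha_2/(1-\alpha_2)$ in probability, so Equation 9 gives $s^2W\to\mu$. ∎

### Relearning on the Surviving Synapses

We use the familiar observation that many uninformative directions act as a ridge penalty in minimum-norm regression (see [13]).

By Lemma 2, in studying $Q_\nu(w_2-w_0)$ we may take the relearning constraint to be $GD(w-w_0)=0$. Define

$$U=\operatorname{span}(w_S,\xi),\qquad U^+=U+\mathbb Rw_0,$$

and let $U'$ be the orthogonal complement of $U$ in $\mathbb R^S$. Then $w_1\in U$, $\dim U^+\le3$, $k-2\le\dim U'\le k$ and $U'\perp U^+$. The map $D$ preserves $U^+$ and is the identity on $U'$. Given $w_0$, the restrictions of $G$ to $U^+$ and $U'$ are independent standard Gaussian matrices. Call the second one $G'$.

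Write $w=f+z$, with $f\in U$ and $z\in U'$. The constraint becomes $G'z=-GD(f-w_0)$. For fixed $f$, its shortest solution satisfies

$$\|z\|^2=K(D(f-w_0)),\qquad\text{where } K(x)=(Gx)^T(G'G'^T)^{-1}Gx.$$

For each fixed unit vector $x\in U^+$, (F1) and $k-n_2\ge\varepsilon n_2$ give $K(x)=(1+o_P(1))g$. Apply this to an orthonormal basis of $U^+$ and to its normalised pairwise sums. By polarisation, $K(x)=(1+o_P(1))g\|x\|^2$ uniformly on $U^+$. Lemma 2 now gives

$$\|z\|^2=(1+o_P(1))\,gQ_\mu(f-w_0)\qquad\text{uniformly in } f\in U. \tag{13}$$

Relearning minimises $\|f-w_1\|^2+\|z\|^2$. By Equation 13, this objective is within a uniform factor $1+o_P(1)$ of

$$J(f)=\|f-w_1\|^2+gQ_\mu(f-w_0).$$

Let $w_2=\hat f+\hat z$, and let $f^*$ minimise $J$ on $U$. Since $J$ is quadratic,

$$gQ_\mu(\hat f-f^*)\le J(\hat f)-J(f^*)\le o_P(1)\,J(f^*).$$

Also $J(f^*)\le J(w_1)=gQ_\mu(v)$. Hence

$$Q_\mu(\hat f-f^*)=o_P(1)Q_\mu(v),\qquad Q_\mu(f^*-w_0)\le Q_\mu(v). \tag{14}$$

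Because $\hat z\perp U^+$, we have $Q_\nu(w_2-w_0)=Q_\nu(\hat f-w_0)+\|\hat z\|^2$. Equations 13 and 14, the equivalence of the three norms, and the bound $g\le1/\varepsilon$ yield

$$Q_\nu(w_2-w_0)=Q_\nu(f^*-w_0)+gQ_\mu(f^*-w_0)+o_P(1)F_{\rm pre}. \tag{15}$$

It remains to find $f^*$. For $f=tw_S+\zeta$ with $\zeta\perp w_S$, Equations 1 and 10 give

$$J(f)=(t-r)^2hW+\|\zeta-\xi\|^2+g\big[\mu(1-th)^2+t^2h(1-h)W+\|\zeta\|^2\big].$$

The minimum has $\zeta=\xi/(1+g)$ and

$$(t-r)W+gt(1-h)W=g\mu(1-th),$$

whose solution is $t=c$. By Equation 10, the first two terms on the right of Equation 15 sum to $F_{\rm post}$. With Equations 9, 11 and 12, this proves **Theorem 1**. ∎

### The Case Without Pruning

Here $h=1$ and $g\to\alpha_2/(1-\alpha_2)$. By Equation 9, $g\mu/W\to\alpha_2(1-\alpha)/\alpha_1=\mu-1$. Hence

$$1-c=\frac{1-r}{1+g\mu/W}=(1+o_P(1))\frac{1-r}{\mu},\qquad \frac{\nu+g\mu}{\mu^2}\to\frac1{1-\alpha_2}.$$

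It follows that $F_{\rm pre}=(1-r)^2+\|\xi\|^2$ and

$$F_{\rm post}=(1+o_P(1))\left[\frac{(1-r)^2}{1-\alpha_2}+(1-\alpha_2)\|\xi\|^2\right],$$

which gives Equation 5. Uniform falling has $\xi=0$. Isotropic drift has $(1-r)^2/\|\xi\|^2=O_P(1/n)$, by (F3) and Equation 9. This proves part (a).

For part (b), the relation $q=1-r^2-\|\xi\|^2/W$ gives, for $q>0$, the identity

$$\frac{\|\xi\|^2}{W(1-r)^2}=\frac{1-q}{q}-\frac{(1-r-q)^2}{q(1-r)^2}. \tag{16}$$

The main term in Equation 5 is continuous and strictly increasing in $\|\xi\|^2/(1-r)^2$, and $W\to\alpha/(1-\alpha)$. Dropping the last term of Equation 16 therefore gives the bound in Equation 6.

Since $|r|\le\sqrt{1-q}$, the factor $1-r$ lies between positive constants with probability tending to one. So the bound is attained exactly when $1-r-q\to0$ in probability. For a weakening mechanism,

$$1-r-q=\frac{\|w_1\|^2-w_1\cdot w_0}{W}=-\frac1W\sum_jr_j(1-r_j)w_{0j}^2,$$

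which gives the stated condition.

By symmetry, $\hat w$ is uniform on the unit sphere, so $E\sum_j\hat w_j^4=3/(n+2)$. If $Y_j$ are bounded, independent and identically distributed, and independent of $\hat w$, Chebyshev's inequality then gives

$$\sum_jY_j\hat w_j^2\to E[Y_1]\quad\text{in probability}. \tag{17}$$

Independent silencing with probability $q_0$ thus has limiting saving $q_0$. It also has $r_j(1-r_j)=0$ for all $j$. This completes part (b).

For part (c), apply Equation 17 to $1-r_j$ and to $(1-r_j)^2$. This shows that $1-r$ tends to the mean of the falling factors and $\|\xi\|^2/W$ to their variance. Hence $\|\xi\|^2/[W(1-r)^2]\to\rho^2$, and the claims follow from Equations 5 and 9. (If $\rho=0$, then $\xi=0$ and part (a) applies directly.) This proves **Theorem 2**. ∎

### Pruning the Weakest Synapses

The vector $\hat w$ is distributed as a normalised vector of independent standard Gaussians. By convergence of sample quantiles and the law of large numbers, its $\lfloor\sigma n\rfloor$ largest squared entries have a sum that tends to $H(\sigma)$. The first claim of Theorem 3 now follows from Theorem 1.

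Equation 4 can be rewritten as

$$1-ch=\frac{1-rh+g(1-h)}{1+g(1-h)+g\mu h/W}. \tag{18}$$

Let $\alpha\to0$ with $\beta$ and $\sigma$ fixed. Then

$$g\to0,\quad W\to0,\quad g/W\to\beta/\sigma,\quad \mu\to\frac1{1-\beta},\quad \nu\to\frac1{(1-\beta)^2}.$$

Equations 4 and 18 show that $0\le c\le1/h$, so the middle terms of Equations 2 and 3 vanish. Thus

$$F_{\rm pre}\to(1-rh)^2>0,\qquad F_{\rm post}\to\frac{(1-rh)^2}{(1-\beta+\beta h/\sigma)^2}.$$

Since $h=H(\sigma)>\sigma$, this proves **Theorem 3**. ∎

### The Best Weakening Mechanism at Low Load

In this section, $o(1)$ refers to letting $n\to\infty$ and then $\alpha\to0$. The Gaussian tail estimate $\sigma\sim2\varphi(\tau)/\tau$ gives

$$H(\sigma)\sim\sigma\tau^2\sim2\sigma\ln(1/\sigma)\qquad\text{as }\sigma\to0. \tag{19}$$

*Part (a).* With $\sigma=\beta\alpha L^2$, the limiting parameters satisfy

$$g=\frac1{L^2-1},\qquad h\sim2\beta\alpha L^3,\qquad W\sim\alpha,\qquad \frac{gh}{W}\sim2\beta L.$$

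Hence $q\ge1-h=1-o(1)$ and $F_{\rm pre}=1+o(1)$.

Equation 18 gives $1-ch\sim1/(2\mu\beta L)$, and $\nu+g\mu\sim\mu^2$. The first term of $F_{\rm post}$ is therefore $(1+o(1))(2\beta L)^{-2}$. Since $0\le c\le1/h$, the second term is at most $(1+g)W/h=O(L^{-3})$. These estimates are uniform in $r\in[0,1]$, so part (a) follows.

*Part (b).* A weakening mechanism has $0\le r\le1$ and $\|\xi\|^2\le W$. Put

$$x=\frac{n_2h}{k}=\frac{gh}{1+g}.$$

The mean of any $k\ge n_2$ of the numbers $\hat w_j^2$ is at most the mean of the largest $n_2$. So, whatever the choice of $S$,

$$x\le H(\alpha_2)+o_P(1),\qquad\text{where } H(\alpha_2)\sim2\beta\alpha L. \tag{20}$$

We compare the three terms of $F_{\rm post}$ with the corresponding terms of $F_{\rm pre}$.

For the first terms, $0\le1-rh\le1$, so the numerator in Equation 18 is at least $(1-rh)[1+g(1-h)]$. Also $1+g(1-h)=(1+g)(1-x)$. With Equation 20, this gives

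$$\mu(1-ch)\ \ge\ \frac{1-rh}{1/\mu+x/[(1-x)W]}\ \ge\ (1-o(1))\,\frac{1-rh}{2\beta L}.$$

Since $\nu+g\mu\ge\mu^2$, the first term of $F_{\rm post}$ is at least $(1-o(1))(2\beta L)^{-2}$ times that of $F_{\rm pre}$.

For the second terms, Equation 4 shows that $c-r$ has the sign of $\mu(1-rh)-r(1-h)W$. This is nonnegative when $W\le1$, which holds with probability tending to one if $\alpha<1/2$. The second term of $F_{\rm post}$ is then at least that of $F_{\rm pre}$.

For the third terms there are two cases. If $g\le1$, the third term of $F_{\rm post}$ is at least half that of $F_{\rm pre}$. If $g>1$, then $h\le2x=o(1)$. In that case $F_{\rm pre}\ge1-o(1)$ while $\|\xi\|^2\le W=o(1)$, so the third term is a negligible part of $F_{\rm pre}$.

In both cases,

$$F_{\rm post}\ge(1-o(1))\,(2\beta L)^{-2}\,F_{\rm pre},$$

with an $o(1)$ term that does not depend on the mechanism. Applying Theorem 1 at each fixed small $\alpha$ proves **Theorem 4**. ∎
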